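# Sharp Ensemble-Size Thresholds for Ensemble Clustering: From Lower Bounds to Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble clustering on $n$ samples is consistent once the number $m$ of base clusterings is much larger than $\log n$, but necessary conditions have remained open. This paper determines the required ensemble size, including its leading constant. Suppose that each base clustering has at most $r=n^\nu$ clusters, and that the expected normalized co-association matrix has eigenvalues at least $a$ on the span of the true cluster indicators and at most $b$ elsewhere. We prove that the threshold is $m=\log r/\mathrm{kl}(a,b)$, where $\mathrm{kl}$ is the binary relative entropy. Spectral consensus succeeds above it. Below it, there are ensembles on which every consensus function is uncorrelated with the truth. For true clusters of linear size the answer changes. As $a\to1$, the threshold is exactly $\log_2 r/(2(1-b))$ for $b\ge1/2$, and we locate it within 6% for every $b$. The lower bound comes from parity partitions, and the upper bound from an entropy inequality that improves on the matrix Chernoff bound. Finally, we turn this inequality into a semidefinite algorithm that attains the upper bound. Spectral consensus needs up to $2\log 2\approx1.39$ times as many base clusterings, whatever positive weights it uses.

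## 1. Introduction

Ensemble clustering merges several partitions of a dataset into one, without access to the features (Strehl & Ghosh, 2002). A standard approach produces many fine base clusterings, often with about $\sqrt n$ clusters each, and records how often two samples are grouped together. For example, Fred and Jain (2005) applied hierarchical clustering to this co-association (CA) matrix, and Liu et al. (2017) applied spectral clustering to it. Every such method must decide how many base clusterings to generate.

Theory has given only sufficient conditions. Zhang et al. (2025) treated the base clusterings as i.i.d. random objects and showed that, under an eigengap, spectral consensus is consistent when $m\gg\log n$. They left necessary conditions open, and they interpreted their experiments as showing that a positive error remains when $m$ is proportional to $\log n$. We show that the worst-case error has a sharp transition on this scale, and we compute where it occurs.

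The resulting constant is the one in the matrix Chernoff bound (Ahlswede & Winter, 2002). However, the example that matches it for all parameters has a very small true cluster. We therefore ask whether the constant survives when every true cluster holds a fixed fraction of the data. It does when $1/b$ is a prime power, but not in general. For accurate base clusterings, the Chernoff exponent $\log(1/b)$ can be replaced by the larger piecewise linear function through the points $(1/q,\log q)$, $q=1,2,\dots$. Our contributions are the following.

- We find the exact consistency threshold for all eigenvalue parameters. The lower bound applies to every consensus function.
- For clusters of linear size and accurate base clusterings, we find a second threshold, exactly whenever the eigengap is at most $1/2$. The main tool is a new sampling inequality for random partitions (Theorem 4.1).
- We give a polynomial-time algorithm that attains the second threshold, and an example showing that spectral consensus cannot, even with weights.

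## 2. Preliminaries

### 2.1 Notations and General Assumptions

Logarithms are natural, and $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, with the second term read as $0$ when $a=1$. We write $J$ for the all-ones matrix, $X\circ Y$ for the entrywise product, $X_C$ for the principal submatrix on $C$, and $\mathrm{av}(X)$ for the average entry of $X$. The clusters of a base clustering are called *cells*, to distinguish them from the true clusters.

Fix $\nu\in(0,1]$ and put $r=\lfloor n^\nu\rfloor$. Given the $n$ samples, the base clusterings $\pi_1,\dots,\pi_m$ are i.i.d. partitions with at most $r$ cells. Their law may depend on $n$. Taking $\nu=1$ imposes no restriction on the number of cells.

### 2.2 Co-Association Matrix

The normalized similarity matrix $K_\pi$ has entry $1/|\Gamma|$ when both indices lie in the same cell $\Gamma$, and $0$ otherwise. It is the orthogonal projector onto the vectors that are constant on cells. The normalized CA matrix and its expectation are
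$$\bar K=\frac1m\sum_{t=1}^mK_{\pi_t},\qquad K^*=\mathbb E K_\pi .$$

Fix $k\ge2$, $\kappa\in[0,1/2]$ and $0<b<a\le1$. A law belongs to $\mathcal Q(k,\kappa,a,b)$ if there is a *true clustering* $\pi^*$, with $k$ nonempty clusters of size at least $\kappa n$, such that:

- $P=K_{\pi^*}$ commutes with $K^*$;
- the eigenvalues of $K^*$ are at least $a$ on the range of $P$ and at most $b$ on its kernel.

Thus $a$ measures accuracy. In particular, $a=1$ means that no cell meets two true clusters.

## 3. Ensemble-Size Thresholds

A *consensus function* maps the ensemble to a rank-$k$ orthogonal projector $\hat P$. It may be randomized and may know all parameters of the class. A hard clustering $\hat\pi$ corresponds to $\hat P=K_{\hat\pi}$. *Spectral consensus* returns the projector onto $k$ leading eigenvectors of $\bar K$.

Let $m=\lceil c\log r\rceil$. A consensus function is *consistent at $c$* if $\mathbb E\|\hat P-P\|_F^2\to0$ uniformly over the class as $n\to\infty$. Zhang et al. (2025, Lemma A.5) use $m\gg\log n$ precisely to compare the eigenvectors of $\bar K$ and $K^*$. Their other error term comes from sampling the data and does not involve $m$.

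*Recovery is impossible at $c$* if, along some sequence $n\to\infty$, there are priors on the class under which every consensus function satisfies
$$\mathbb E\,\mathrm{tr}\big(\hat P(P-J/n)\big)\to0. \tag{1}$$
For a hard clustering, this trace is the $\chi^2$-divergence of the contingency table from independence. So (1) forces the mutual information with the truth to vanish.

**Key problem.** Determine $\tau_\kappa(a,b)$, the infimum of those $c$ at which, for every fixed $k$, some consensus function is consistent on $\mathcal Q(k,\kappa,a,b)$.

**Theorem 3.1** (Arbitrary cluster sizes). *For all $0<b<a\le1$, we have $\tau_0(a,b)=1/\mathrm{kl}(a,b)$. More precisely:*

*(i) For $b<a'<a$, there is $C_0=C_0(a',b)$ such that spectral consensus satisfies*
$$\mathbb E\|\hat P-P\|_F^2\le\frac{16k}{m(a-a')^2}+C_0\,k\,r\,e^{-m\,\mathrm{kl}(a',b)} .$$

*(ii) Recovery is impossible on $\mathcal Q(2,0,a,b)$ at every $c<1/\mathrm{kl}(a,b)$.*

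*Proof.* See Appendix A.1. ∎

**Remark.** The condition $m\gg\log n$ is therefore not necessary, but the order $\log n$ is, already for $\sqrt n$ cells. Part (i) combines standard tools and uses only the eigengap.

We next turn to equal clusters. For a prime $p$, let $G$ be the random variable supported on at most two consecutive nonnegative integers with $\mathbb Ep^{-G}=b$. Put $\alpha=(a-b)/(1-b)$ and
$$I_p(a,b)=\mathbb E\,\mathrm{kl}\big(\alpha+(1-\alpha)p^{-G},\,p^{-G}\big).$$

**Theorem 3.2** (Lower bounds for equal clusters).

*(i) Recovery is impossible on $\mathcal Q(p,1/p,a,b)$ at every $c<1/I_p(a,b)$. We have $I_p(a,b)=\mathrm{kl}(a,b)$ if $1/b$ is a power of $p$, and $I_2(a,b)\le2\,\mathrm{kl}(a,b)$ always.*

*(ii) If $a<1$ and $c<1/\mathrm{kl}(a,b)$, spectral consensus satisfies (1) along a sequence of laws in $\mathcal Q(2,1/2,a,b)$. If moreover $c<1/\log(1/b)$, so does the leading rank-two projector of $\sum_tw_tK_{\pi_t}$, for arbitrary data-dependent weights $w_t>0$.*

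*Proof.* See Appendix A.2. ∎

**Remark.** Balance never saves more than half of the ensemble, and it saves nothing for spectral consensus. The next theorem shows that it does help other methods.

Let $\phi:(0,1]\to[0,\infty)$ be the piecewise linear function with vertices $(1/q,\log q)$, $q=1,2,\dots$. Then $\phi(b)>\log(1/b)$ unless $1/b$ is an integer, and $\phi(b)=2(1-b)\log2$ for $b\ge1/2$.

**Theorem 3.3** (Clusters of linear size). *For $0<\kappa\le1/2$ and $0<b<1$,*
$$\frac1{1.06\,\phi(b)}\le\tau_\kappa(1,b)\le\lim_{a\uparrow1}\tau_\kappa(a,b)\le\frac1{\phi(b)} .$$
*Both middle terms equal $1/\phi(b)$ if $b\ge1/2$, or if $1/b$ is a power of a prime $p\le1/\kappa$.*

*Proof.* See Appendix A.3. ∎

**Remark.** With accurate base clusterings and eigengap $\Delta\le1/2$, the critical ensemble size is $\log_2r/(2\Delta)$. Whenever $1/b$ is not an integer, spectral consensus is strictly suboptimal for every fixed $a<1$ close enough to $1$.

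## 4. The Key Factor for Large Clusters

Spectral consensus fails because tiny sets of samples create spurious eigenvectors. To exclude them, we give every sample the same norm and work in
$$\mathcal D_n=\{X\succeq0:\ X_{ii}=1,\ X_{ij}\ge0\}.$$
This set is closed under entrywise products. Define the *cost* of $X$ on $\pi$ by
$$\mathcal E_\pi(X)=1-\tfrac1n\mathrm{tr}(XK_\pi)=\sum_{\Gamma\in\pi}\frac{|\Gamma|}n\big(1-\mathrm{av}(X_\Gamma)\big)\in[0,1].$$
If $X$ is the Gram matrix of $v_1,\dots,v_n$, then $n\mathcal E_\pi(X)$ is their within-cell sum of squares. Since $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$,
$$\mathcal E_\pi(X\circ Y)\le\mathcal E_\pi(X)+\mathcal E_\pi(Y). \tag{2}$$

**Theorem 4.1.** *For $0<b<1$, $c>1/\phi(b)$ and $L>0$, there are $z>0$ and $m_1$ with the following property. Let $n,r\ge1$ be arbitrary, and let $\pi_1,\dots,\pi_m$ be i.i.d. partitions of $n$ points into at most $r$ cells. Let $\mathcal F\subseteq\mathcal D_n$ be a closed convex set that contains $I$ and is closed under $X\mapsto X\circ X$. Suppose that $\mathbb E\,\mathcal E_\pi(X)\ge1-b$ for all $X\in\mathcal F$. If $m\ge\max\{c\log r,\ (\log n)/L,\ m_1\}$, then*
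$$\Pr\Big(\min_{X\in\mathcal F}\frac1m\sum_{t=1}^m\mathcal E_{\pi_t}(X)\le z\Big)\le e^{-2mz^2}.$$

*Proof.* See Appendix A.4. ∎

**Remark 1 (Integrality).** Suppose that we merge all samples that have shared a cell. A new cell that meets $q$ current components equally removes at least $\log q$ of entropy, and two random points of that cell already share a component with probability $1/q$. Since $q$ is an integer, only these points of the curve $\log(1/b)$ are attainable. This is the source of $\phi$.

**Remark 2 (Noise).** With imperfect base clusterings, components must be replaced by matrices with fractional entries, and integrality is lost. The proof restores it by comparing $X$ with $X\circ X$ across many penalty scales. At most scales, the entropy-maximizing matrix is nearly $0/1$ on the cells of a fresh base clustering.

## 5. Instantiation of Theorem 4.1

The algorithm has one parameter $\varepsilon\in(0,1)$.

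1. Set aside $T=\lceil\sqrt{\log m}\rceil$ batches of $h=\lceil\sqrt m\rceil$ base clusterings, with CA matrices $\bar K_1,\dots,\bar K_T$. Let $\bar{\mathcal E}$ be the average cost over the other $m_0=m-Th$ base clusterings.
2. Find $\hat X\in\mathcal D_n$ minimizing $\mathrm{av}(X)+\varepsilon^{-1/2}\bar{\mathcal E}(X)$ to within $\sqrt\varepsilon$. This is a semidefinite program.
3. Put $B=\bar K_T\cdots\bar K_1$ and return the projector onto $k$ leading eigenvectors of $B\hat XB^\top$.

**Theorem 5.1.** *For $\kappa>0$, $0<b<1$ and $c>1/\phi(b)$, there is a constant $\varepsilon=\varepsilon(b,c,\kappa,\nu)>0$ for which this algorithm is consistent at $c$ on $\mathcal Q(k,\kappa,1-\varepsilon,b)$.*

*Proof.* See Appendix A.5. ∎

## 6. Comparison of the Thresholds

The table evaluates the critical value of $m/\log r$ given by our theorems, for $0<\kappa\le1/3$ and $a\uparrow1$.

| $b$ | 1/3 | 0.4 | 0.5 | 0.75 | 0.9 | 0.99 |
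|---|---|---|---|---|---|---|
| Spectral consensus | 0.91 | 1.09 | 1.44 | 3.48 | 9.49 | 99.5 |
| Best consensus function | 0.91 | 1.03–1.07 | 1.44 | 2.89 | 7.21 | 72.1 |

The ratio of the two rows tends to $2\log2$ as the eigengap closes.

## 7. Conclusion and Discussion

We have replaced the sufficient condition $m\gg\log n$ by an exact threshold. We have also shown that large clusters admit a smaller threshold, which a semidefinite program attains and spectral consensus does not.

Our thresholds are worst-case over the law of the base clusterings, so a particular generator may need fewer. For clusters of linear size, two constants remain open. When $b<1/2$ and $1/b$ is not a prime power, Theorem 3.3 leaves a gap of at most 6%. For general $(a,b)$ with $a$ far from $1$, Theorems 3.1 and 3.2 leave a factor of at most two.

# Appendix

## A. Overview of the Appendix

This section derives the theorems from four lemmas, which are proved in Appendix B. Appendix C discusses related work. We use two elementary observations throughout.

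**Variance.** Each $K_\pi$ is a contraction. So if $\bar K$ averages $h$ base clusterings and $M$ is fixed, then
$$\mathbb E\|(\bar K-K^*)M\|_F^2\le\|M\|_F^2/h. \tag{3}$$

**Replication.** Our examples are built on $N$ *atoms*. Replace each atom by $\lceil N^{1/\nu-1}\rceil$ samples that always share a cell. Then $N\le r\le2N$, and each $K_\pi$ only gains a zero block, in a fixed orthonormal basis. We may therefore compute on atoms, with $m\sim c\log N$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $M_1,\dots,M_m$ be i.i.d. with $0\preceq M_t\preceq I$, $\mathrm{tr}M_t\le r$ and $\mathbb EM_t\preceq bI$. For $b<a'<1$, their average $\bar M$ satisfies $\Pr(\|\bar M\|_2\ge a')\le C(a',b)\,r\,e^{-m\,\mathrm{kl}(a',b)}$.*

**Lemma A.2.** *Let $\theta$ be uniform on a finite set, with true projector $P_\theta$ of fixed rank $k$. Suppose that the base clusterings are functions of i.i.d. observations with law $Q_\theta\ll Q_0$. Suppose that, under each $Q_\theta$, $\log(dQ_\theta/dQ_0)$ has mean $I_0$ and variance $O(1)$, where $I_0$ does not depend on $N$. If $\|\mathbb E_\theta(P_\theta-J/n)\|_2=O(1/N)$, $m\sim c\log N$ and $cI_0<1$, then (1) holds for every consensus function.*

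**(i)** Put $M_t=(I-P)K_{\pi_t}(I-P)$ and $H=K^*P+\bar M$. Then
$$\bar K-H=(\bar K-K^*)P+P(\bar K-K^*)(I-P).$$
The two terms are orthogonal, so (3) gives $\mathbb E\|\bar K-H\|_F^2\le2k/m$.

If $\|\bar M\|_2<a'$, then $P$ is the leading rank-$k$ projector of $H$, with eigengap at least $a-a'$. The Davis–Kahan inequality (Yu et al., 2015, Theorem 2) then gives $\|\hat P-P\|_F\le2\sqrt2\,\|\bar K-H\|_F/(a-a')$. On the complementary event, use $\|\hat P-P\|_F^2\le2k$ and Lemma A.1.

**(ii)** Choose $0<b'<b$ with $c\,\mathrm{kl}(a,b')<1$. Under $Q_\theta$, flag the atom $\theta$ with probability $a$ and each other atom with probability $b'$, independently. Each flagged atom is its own cell, and the unflagged atoms form one cell. The true clustering separates $\theta$ from the rest.

By symmetry, for distinct $i,j\ne\theta$, the vector $e_i-e_j$ is an eigenvector of $K^*$ with eigenvalue $K^*_{ii}-K^*_{ij}\le K^*_{ii}=b'+o(1)$. These vectors span $\ker P_\theta$. The remaining eigenvectors are $\mathbf 1$ and $e_\theta-\mathbf 1/N$. The latter is fixed by $K_\pi$ whenever $\theta$ is flagged, so its eigenvalue is at least $a$. Hence the law lies in $\mathcal Q(2,0,a,b)$ for large $N$.

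Let the observations be the flags, and let $Q_0$ flag every atom with probability $b'$. Then $I_0=\mathrm{kl}(a,b')$ and $\mathbb E_\theta(P_\theta-J/N)=(I-J/N)/(N-1)$. Lemma A.2 applies. ∎

### A.2 Proof of Theorem 3.2

**(i)** The atoms are $\mathbb F_p^d$, so $N=p^d$. For $\theta\ne0$, the true clusters are the $p$ level sets of $x\mapsto\theta\cdot x$.

Under $Q_\theta$, first draw $G$. With probability $\alpha$, draw $u_1,\dots,u_G$ independently and uniformly from $\theta^\perp$. Otherwise, draw them independently and uniformly from $\mathbb F_p^d$. The cells are the cosets of $U=\mathrm{span}(u_1,\dots,u_G)$.

The character $x\mapsto e^{2\pi i\,\xi\cdot x/p}$ is fixed by $K_\pi$ if $\xi\perp U$, and is annihilated otherwise. Its eigenvalue under $K^*$ is therefore $\Pr(\xi\perp U)$. This equals $\mathbb Ep^{-G}=b$ for $\xi\notin\mathbb F_p\theta$, and $\alpha+(1-\alpha)b=a$ for nonzero $\xi\in\mathbb F_p\theta$. So the law lies in $\mathcal Q(p,1/p,a,b)$, and
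$$\mathbb E_\theta(P_\theta-J/N)=\frac{p-1}{N-1}(I-J/N).$$

Let the observation be $(G,u_1,\dots,u_G)$, and let $Q_0$ always draw from the whole space. Then
$$\frac{dQ_\theta}{dQ_0}=1-\alpha+\alpha p^G\,\mathbb 1[\theta\perp U].$$
Under $Q_\theta$, its logarithm has mean $I_p(a,b)$ and a finitely supported law that does not depend on $d$. Lemma A.2 gives the impossibility.

If $1/b$ is a power of $p$, then $G$ is constant and $I_p=\mathrm{kl}$. For the last claim, use
$$\mathrm{kl}\big(\alpha+(1-\alpha)x,x\big)=\int_0^\alpha\frac{\alpha-y}{1-y}\cdot\frac{1-x}{y+(1-y)x}\,dy .$$
The variable $x=2^{-G}$ is at least $b/2$, so $y+(1-y)x\ge\frac12(y+(1-y)b)$. Since $\mathbb E(1-x)=1-b$, we get $I_2\le2\,\mathrm{kl}$.

**(ii)** Choose $0<b'<b$ and $a<a'<1$ with $c\,\mathrm{kl}(a',b')<1$. Split an even number $N$ of atoms into two equal true clusters. Flag each atom independently with probability $b'$, and make each flagged atom its own cell. With probability $(a-b')/(1-b')$, the unflagged atoms form two cells, one in each true cluster. Otherwise they form one *merged* cell.

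As in A.1, the eigenvalues on $\ker P$ are at most $b'+o(1)$. Let $v$ equal $\pm N^{-1/2}$ on the two clusters, so that $P-J/N=vv^\top$. By symmetry, $K^*v=\lambda v$ for some $\lambda$. In the two-cell case, $v^\top K_\pi v=1$. In the merged case, it equals the flagged fraction plus a nonnegative term of mean $O(N^{-1/2})$. Hence $a\le\lambda\le a+o(1)$, and the law lies in the class.

Each atom is flagged at least $a'm$ times with probability $e^{-m\,\mathrm{kl}(a',b')+o(m)}\gg1/N$, independently of the others. So two such atoms exist with probability $1-o(1)$. The matrix $\bar K$ dominates the diagonal matrix of flag frequencies in the semidefinite order, so then $\lambda_2(\bar K)\ge a'$. Consequently
$$(a'-\lambda)\|\hat Pv\|\le\|(\bar K-K^*)v\|,$$
and (3) gives (1).

For the weighted claim, choose $b'$ so that also $c\log(1/b')<1$. With probability $1-o(1)$, the set $Z$ of always-flagged atoms has $1\le|Z|=o(N)$, and some merged cell meets every cell of unflagged atoms. The top eigenspace of $\sum_tw_tK_{\pi_t}$ consists of the vectors fixed by all $K_{\pi_t}$, which are then the vectors constant outside $Z$. This space has dimension at least two, and the projection of $v$ onto it has norm $o(1)$. ∎

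### A.3 Proof of Theorem 3.3

The classes shrink as $a$ grows, which gives the middle inequality. The last inequality is Theorem 5.1.

By Theorem 3.2(i), $\tau_\kappa(1,b)\ge1/I_p(1,b)$ for every prime $p\le1/\kappa$. Here $I_p(1,b)=\mathbb E[G]\log p$ is the piecewise linear function with vertices $(p^{-j},j\log p)$. It equals $\phi(b)$ when $1/b$ is a power of $p$, and when $p=2$ and $b\ge1/2$.

It remains to show $I_2(1,b)\le1.06\,\phi(b)$ for $b\le1/2$. Both sides are affine on each $[1/(q+1),1/q]$, so it suffices to check $b=1/q$. The ratio $I_2/\phi$ is $1$ for $q=2$, and $\frac53\log2/\log3<1.06$ for $q=3$. For $q\ge4$, write $b=2^{-j}y$ with $y\in[1/2,1]$. Then
$$I_2(1,b)-\log q=2(1-y)\log2+\log y<0.06<0.06\log q .\qquad∎$$

### A.4 Proof of Theorem 4.1

For density matrices (positive semidefinite with unit trace), let $S(\rho)=-\mathrm{tr}\,\rho\log\rho$ and $D(\sigma\|\rho)=\mathrm{tr}\,\sigma(\log\sigma-\log\rho)$. We use three published facts.

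- **Gibbs principle.** For symmetric $M$, we have $S(\sigma)+\mathrm{tr}(\sigma M)\le\log\mathrm{tr}\,e^M$.
- **Data processing** (Lindblad, 1975). The nonnegative, lower semicontinuous function $D$ does not increase under completely positive trace-preserving maps. These include $\rho\mapsto X\circ\rho$ for $X\in\mathcal D_n$. That map fixes $I/n$, so it does not decrease $S$.
- **Harremoës–Topsøe inequality** (2001). For an integer $q\ge1$, let $\ell$ be the affine function through $(1/q,\log q)$ and $(1/(q+1),\log(q+1))$. Every probability vector satisfies $-\sum_ip_i\log p_i\ge\ell(\sum_ip_i^2)$.

Fix $q$ with $1/(q+1)\le b\le1/q$. Then $\ell$ is decreasing and $\ell(b)=\phi(b)$. Define the *fuzziness*
$$f_\pi(X)=\mathcal E_\pi(X\circ X)-\mathcal E_\pi(X)\ge0 .$$

**Lemma A.3.** *For each $\eta>0$, there are $\beta_*$ and $\Lambda>0$, depending only on $\eta$ and $b$, with the following property. For all $n$, all partitions $\pi$, all $\beta\ge\beta_*$, and all $X,Y\in\mathcal D_n$ with $X\succ0$,*
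$$D(Y/n\,\|\,X/n)+\beta\mathcal E_\pi(Y)\ge\ell\big(1-\mathcal E_\pi(X)\big)-\eta-\Lambda f_\pi(X).$$

Choose $\eta\in(0,1/2)$ so small that
$$(1-2\eta)(\phi(b)-\eta)\ge(1+\eta)(1/c+3\eta). \tag{4}$$
Put $m_1=1/\eta$ and $t_0=\lceil\eta m\rceil\le2\eta m$. Put $j_*=\lceil\Lambda/\eta^2\rceil$, and $\beta_j=2^j\max\{\beta_*,L/\eta\}$ for $0\le j\le j_*$. Let $\mathcal E^*$ and $f^*$ denote the expectations of $\mathcal E_\pi$ and $f_\pi$ over $\pi$, and let $Z$ be the minimum in the theorem. Define
$$F_{t,j}(X)=S(X/n)+\eta m\,\mathcal E^*(X)-\beta_j\sum_{s\le t}\mathcal E_{\pi_s}(X),\qquad\Phi_{t,j}=\max_{X\in\mathcal F}F_{t,j}(X).$$
Let $X_{t,j}$ be the maximizer. It depends only on $\pi_1,\dots,\pi_t$.

**Step 1: range of the potential.** Let $t_0\le t\le m$. Then $\beta_jt\ge Lm\ge\log n$. For each $s$, the Gibbs principle with $M=-\beta_jt(I-K_{\pi_s})$ gives
$$S(X/n)-\beta_jt\,\mathcal E_{\pi_s}(X)\le\log(r+ne^{-\beta_jt})\le\log(r+1)\le(1/c+\eta)m.$$
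Averaging over $s\le t$ yields $\Phi_{t,j}\le(1/c+2\eta)m$. Evaluating $F_{t,j}$ at a matrix attaining $Z$ yields $\Phi_{t,j}\ge-\beta_{j_*}mZ$. So for $t$ in this range, any two of the numbers $\mathbb E\Phi_{t,j}$ differ by at most
$$W=(1/c+2\eta+\beta_{j_*}\mathbb EZ)\,m.$$

**Step 2: most maximizers have small fuzziness.** Replacing $X$ by $X\circ X$ stays in $\mathcal F$ and does not decrease the entropy. It raises $\mathcal E^*$ by $f^*(X)$, and by (2) it at most doubles each cost. Since $\beta_{j-1}=\beta_j/2$,
$$\Phi_{t,j-1}\ge F_{t,j-1}(X_{t,j}\circ X_{t,j})\ge\Phi_{t,j}+\eta m\,f^*(X_{t,j}).$$
Summing over $j$ gives, for $t_0\le t\le m$,
$$\frac1{j_*}\sum_{j=1}^{j_*}\mathbb Ef^*(X_{t,j})\le\frac W{\eta mj_*}\le\frac{\eta W}{\Lambda m}. \tag{5}$$

**Step 3: each base clustering lowers the potential.** Write $X=X_{t,j}$ and take $Y\in\mathcal F$. Put $\rho=X/n$, $\sigma=Y/n$ and $\rho_y=(1-y)\rho+y\sigma$ for $0<y<1$. Then
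$$S(\rho_y)=(1-y)S(\rho)+yS(\sigma)+(1-y)D(\rho\|\rho_y)+yD(\sigma\|\rho_y).$$
The other terms of $F_{t,j}$ are affine, so the optimality of $X$ gives $F_{t,j}(Y)\le\Phi_{t,j}-D(\sigma\|\rho_y)$. Letting $y\downarrow0$,
$$F_{t,j}(Y)\le\Phi_{t,j}-D(Y/n\,\|\,X/n).$$
Taking $Y=I$ shows that $X\succ0$. Taking $Y=X_{t+1,j}$ and applying Lemma A.3 gives
$$\Phi_{t,j}-\Phi_{t+1,j}\ge\ell\big(1-\mathcal E_{\pi_{t+1}}(X)\big)-\eta-\Lambda f_{\pi_{t+1}}(X).$$
Now $\pi_{t+1}$ is independent of $X$, the function $\ell$ is affine and decreasing, and $1-\mathcal E^*(X)\le b$. Therefore
$$\mathbb E\Phi_{t,j}-\mathbb E\Phi_{t+1,j}\ge\phi(b)-\eta-\Lambda\,\mathbb Ef^*(X_{t,j}). \tag{6}$$

**Step 4: conclusion.** Sum (6) over $t_0\le t<m$, average over $1\le j\le j_*$, and use (5):
$$W\ge(1-2\eta)m(\phi(b)-\eta)-\eta W.$$
By (4), $W\ge(1/c+3\eta)m$, which means $\mathbb EZ\ge\eta/\beta_{j_*}$. Changing one base clustering changes $Z$ by at most $1/m$. McDiarmid's inequality now gives the theorem with $z=\eta/(2\beta_{j_*})$. ∎

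### A.5 Proof of Theorem 5.1

**Lemma A.4.** *Fix $a>b$ and $\mu>0$. Suppose that $\hat X\in\mathcal D_n$ is independent of the batches, and that $P\hat XP/n\succeq\mu P$ with probability $1-o(1)$ uniformly over $\mathcal Q(k,\kappa,a,b)$. Then the output of step 3 of the algorithm is consistent on that class.*

Choose $\delta>0$ and $c'<c$ such that $b'=b+2\delta<1$ and $c'\phi(b')>1$. Let $z$ be given by Theorem 4.1 for $b'$, $c'$ and $L=2/(c'\nu)$. For large $n$, the number $m_0$ satisfies the size condition of that theorem. Choose $\varepsilon>0$ with
$$\varepsilon\le\delta,\qquad4\sqrt\varepsilon\le\kappa z,\qquad6\sqrt\varepsilon\le\kappa^2\delta .$$

**Between true clusters.** Let $A^*=\sum_C\mathbf 1_C\mathbf 1_C^\top$, summed over the true clusters. Since $a=1-\varepsilon$,
$$\mathbb E\,\mathbf 1_C^\top(I-K_\pi)\mathbf 1_C\le\varepsilon|C|. \tag{7}$$
So $\mathbb E\,\mathcal E_\pi(A^*)\le\varepsilon$, and by Hoeffding's inequality $\bar{\mathcal E}(A^*)\le2\varepsilon$ with probability $1-o(1)$. Compare the objective at $\hat X$ with its value at $A^*$, and then with its value at $\hat X\circ A^*$ using (2). This gives
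$$\bar{\mathcal E}(\hat X)\le4\sqrt\varepsilon,\qquad\mathrm{av}(\hat X-\hat X\circ A^*)\le3\sqrt\varepsilon. \tag{8}$$

**Within a true cluster.** Fix a true cluster $C$. We apply Theorem 4.1 to the restricted partitions $\pi|_C$ and the set
$$\mathcal F=\{Y\in\mathcal D_{|C|}:\mathrm{av}(Y)\le\delta\}.$$
This set is closed, convex and closed under entrywise squaring, and it contains $I$ for large $n$.

To check the cost hypothesis, pad $Y\in\mathcal F$ with zeros. From $K^*\preceq bI+P$ we get $\mathrm{tr}(YK^*)\le(b+\delta)|C|$. Since the entries of $Y$ are at most $1$,
$$\mathrm{tr}(YK_{\pi|_C})-\mathrm{tr}(YK_\pi)\le\sum_{\Gamma\in\pi}\Big(|\Gamma\cap C|-\frac{|\Gamma\cap C|^2}{|\Gamma|}\Big)=\mathbf 1_C^\top(I-K_\pi)\mathbf 1_C .$$
By (7), $\mathbb E\,\mathcal E_{\pi|_C}(Y)\ge1-b'$. So with probability $1-o(1)$, every $Y\in\mathcal F$ has average cost greater than $z$.

Deleting points cannot increase a within-cell sum of squares. By (8), the average cost of $\hat X_C$ is thus at most $4\sqrt\varepsilon/\kappa\le z$. Hence $\hat X_C\notin\mathcal F$, that is, $\mathrm{av}(\hat X_C)>\delta$. A union bound gives this for all $k$ clusters.

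**Conclusion.** In the basis $\mathbf 1_C/\sqrt{|C|}$, the matrix $P\hat XP/n$ has diagonal entries at least $\kappa\delta$. Its off-diagonal entries are nonnegative, and by (8) they sum to at most $3\sqrt\varepsilon/\kappa\le\kappa\delta/2$. So $P\hat XP/n\succeq(\kappa\delta/2)P$, and Lemma A.4 applies. ∎

## B. Detailed Proof

### B.1 Proof of Lemma A.1

For i.i.d. symmetric matrices, $\mathbb E\,\mathrm{tr}\,e^{s\sum_tM_t}\le\mathrm{tr}\,(\mathbb Ee^{sM_1})^m$ (Tropp, 2015, Lemma 3.5.1). For $s>0$, we also have $\mathbb Ee^{sM_1}\preceq I+(e^s-1)\mathbb EM_1$.

The function $x\mapsto(1+(e^s-1)x)^m-1$ is convex on $[0,b]$ and vanishes at $0$. The eigenvalues of $\mathbb EM_1$ lie in $[0,b]$ and sum to at most $r$. Hence
$$(e^{sma'}-1)\Pr(\|\bar M\|_2\ge a')\le\mathbb E\,\mathrm{tr}\big(e^{sm\bar M}-I\big)\le\frac rb\big(1+(e^s-1)b\big)^m .$$
Take $e^s=\frac{a'(1-b)}{b(1-a')}$. The lemma follows with $C(a',b)=1/(b(1-e^{-sa'}))$. ∎

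### B.2 Proof of Lemma A.2

Choose $\eta>0$ with $c(I_0+\eta)<1$. By Chebyshev's inequality, the likelihood ratio of the $m$ observations exceeds $e^{m(I_0+\eta)}$ with probability $O(1/m)$ under $Q_\theta$. The trace in (1) lies in $[0,k]$. Changing measure on the complementary event gives
$$\mathbb E_{Q_\theta}\mathrm{tr}\big(\hat P(P_\theta-J/n)\big)\le e^{m(I_0+\eta)}\,\mathbb E_{Q_0}\mathrm{tr}\big(\hat P(P_\theta-J/n)\big)+O(1/m).$$
Under $Q_0$, the law of $\hat P$ does not depend on $\theta$. So the average of the right side over $\theta$ is $O(e^{m(I_0+\eta)}/N+1/m)$, which tends to $0$. ∎

### B.3 Proof of Lemma A.3

Apply data processing to the map that zeroes all entries between different cells:
$$D(Y/n\,\|\,X/n)\ge\sum_{\Gamma\in\pi}\frac{|\Gamma|}n\,D\Big(\frac{Y_\Gamma}{|\Gamma|}\,\Big\|\,\frac{X_\Gamma}{|\Gamma|}\Big).$$
Every other term of the lemma is an average over cells with the same weights, because $\ell$ is affine. So it suffices to treat a single cell, of arbitrary size $N$.

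Put $\rho=X/N$, $\sigma=Y/N$, $u=\mathbf 1/\sqrt N$ and $s=\mathrm{av}(X-X\circ X)$. We must show
$$D(\sigma\|\rho)+\beta(1-u^\top\sigma u)\ge\ell(\mathrm{av}X)-\eta-\Lambda s. \tag{9}$$
Let $R\ge1$ and an integer $T\ge1$ be parameters. Define $g(x)=\min\{R,\log(1/x)\}$ on $[0,1]$, and put $\omega=u^\top g(\rho)u\in[0,R]$.

**Step 1: eliminating $\sigma$.** Let $M=\log\rho-\beta(I-uu^\top)$. By the Gibbs principle, the left side of (9) is at least $-\log\mathrm{tr}\,e^M$. Rank-one interlacing gives $\lambda_{i+1}(M)\le\lambda_i(\log\rho)-\beta$, so $\mathrm{tr}\,e^M\le e^{\lambda_1(M)}+e^{-\beta}$.

Let $v$ be a unit vector and $y=\sqrt{1-(u^\top v)^2}$. The nonzero eigenvalues of $uu^\top-vv^\top$ are $\pm y$, and $0\preceq g(\rho)\preceq RI$. Hence $v^\top g(\rho)v\ge\omega-Ry$. Since $\log\rho\preceq-g(\rho)$,
$$v^\top Mv\le-\omega+Ry-\beta y^2\le-\omega+\frac{R^2}{4\beta}.$$
Therefore
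$$D(\sigma\|\rho)+\beta(1-u^\top\sigma u)\ge\omega-\frac{R^2}{4\beta}-e^{R-\beta}. \tag{10}$$

**Step 2: rounding $X$ to a partition.** We claim that some partition has a $0/1$ co-membership matrix $A$ with
$$\mathrm{av}\,|X-A|\le\xi:=38Ts+1/T, \tag{11}$$
where the absolute value is entrywise.

Write $i\sim j$ if $X_{ij}\ge1/2$. Draw pivots $x_1,\dots,x_T$ independently and uniformly. Assign each point to the first pivot related to it, and leave unassigned points as singletons.

Let $i,j$ be independent uniform points. Call a pair *fuzzy* if its entry lies in $(0.1,0.9)$. A uniform pair is fuzzy with probability at most $s/0.09\le12s$. Suppose that none of the $2T+1$ pairs $(i,j)$, $(i,x_l)$, $(j,x_l)$ is fuzzy. Then $\sim$ is transitive on each triple $\{i,j,x_l\}$, because for unit vectors two inner products of at least $0.9$ force the third to be at least $2(0.9)^2-1>1/2$.

In that case $A_{ij}=\mathbb 1[i\sim j]$, unless $i\sim j$ and $i$ is unassigned. If $d_i$ is the fraction of points related to $i$, this last event has probability $\mathbb E\,d_i(1-d_i)^T\le1/T$. Also $|X_{ij}-\mathbb 1[i\sim j]|\le2X_{ij}(1-X_{ij})$. So the mean of $\mathrm{av}\,|X-A|$ is at most $2s+12(2T+1)s+1/T\le\xi$, which proves (11).

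**Step 3: the entropy of the partition.** Let $p_i$ be the relative block sizes of this partition. The nonzero eigenvalues of $A/N$ are the $p_i$, and the eigenvectors are the normalized block indicators. Hence
$$u^\top g(A/N)u=\sum_ip_ig(p_i),\qquad\sum_ip_i^2=\mathrm{av}A\le\mathrm{av}X+\xi .$$
The function $g$ is $e^R$-Lipschitz. Expanding in the two eigenbases gives
$$\|g(\rho)-g(A/N)\|_F\le e^R\|\rho-A/N\|_F\le e^R\sqrt\xi .$$

Greedily merge the blocks with $p_i<e^{-R}$ into groups of mass in $[e^{-R},2e^{-R})$, with at most one lighter group left over. The merged probability vector has entropy at most $\sum_ip_ig(p_i)+Re^{-R}$. Its sum of squares is at most $\sum_ip_i^2+2e^{-R}$. Let $-\gamma$ be the slope of $\ell$. The Harremoës–Topsøe inequality for the merged vector yields
$$\omega\ge\ell(\mathrm{av}X)-(2\gamma+R)e^{-R}-\gamma\xi-e^R\sqrt\xi. \tag{12}$$

**Step 4: constants.** Choose $R$ with $(2\gamma+R)e^{-R}\le\eta/4$. Put $\Lambda_1=\gamma+e^{2R}/\eta$, so that $\gamma\xi+e^R\sqrt\xi\le\eta/4+\Lambda_1\xi$. Choose $T\ge4\Lambda_1/\eta$ and put $\Lambda=38T\Lambda_1$. Finally, choose $\beta_*$ with $R^2/(4\beta_*)+e^{R-\beta_*}\le\eta/4$. Then (10) and (12) give (9). None of these choices depends on $N$. ∎

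### B.4 Proof of Lemma A.4

Condition on an $\hat X$ with $P\hat XP/n\succeq\mu P$. Put $V=(\hat X/n)^{1/2}$, so that $\|V\|_F=1$. The matrix $M=(K^*)^TPV$, where $T$ is an exponent, has the same range as $P$. Its $k$-th singular value is at least $a^T\sqrt\mu$. Moreover,
$$\Xi:=BV-M=(K^*)^T(I-P)V+\sum_{j=1}^T\bar K_T\cdots\bar K_{j+1}(\bar K_j-K^*)(K^*)^{j-1}V .$$
By (3), $\mathbb E\|\Xi\|_F\le b^T+T/\sqrt h$. This is $o(a^T)$, because $T\to\infty$ and $Ta^{-T}=m^{o(1)}$.

The output $\hat P$ minimizes $\|(I-\hat P)BV\|_F$ among rank-$k$ projectors. Comparing with $P$ bounds this minimum by $\|\Xi\|_F$. Hence
$$a^T\sqrt{\mu/2}\,\|\hat P-P\|_F=a^T\sqrt\mu\,\|(I-\hat P)P\|_F\le\|(I-\hat P)M\|_F\le2\|\Xi\|_F .$$
So $\|\hat P-P\|_F\to0$ in probability, uniformly over the class. The error is bounded, so it also tends to $0$ in mean square. ∎

## C. Related Work

**Ensemble clustering.** The closest work is Zhang et al. (2025), whose random base clusterings and matrix $K^*$ we adopt. Liu et al. (2017) bound the generalization error for a fixed ensemble. Topchy et al. (2004), Jain (2016) and Zhou et al. (2023) analyze consensus when the base clusterings are perturbations of one partition, which does not cover arbitrary fine partitions constrained only by an eigengap. El Hanchi et al. (2025) describe the fluctuations of the leading eigenspace of an i.i.d. matrix average in the large-sample limit. None of these works gives the critical ensemble size.

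**Random Cayley graphs.** The logarithmic obstruction from abelian groups goes back to Alon and Roichman (1994). Landau and Russell (2004) and Christofides and Markström (2008) sharpened their expansion theorem by the Ahlswede–Winter method, the latter with a relative-entropy constant. Our parity example plants a noisy parity in this classical obstruction. Theorem 4.1 is a statement of the same type for arbitrary random partitions. It gives up control of small sets and in exchange improves the exponent from $\log(1/b)$ to $\phi(b)$.

**Borrowed techniques.** Lemma A.1 is the intrinsic-dimension Chernoff argument (Tropp, 2015, Chapter 7). Lemma A.2 follows the strong converse of Wolfowitz (1957), and Lemma A.4 is a form of the noisy power method (Hardt & Price, 2014). The pivot rounding in B.3 follows Ailon et al. (2008), and von Neumann entropy potentials are standard in matrix online learning (Tsuda et al., 2005). The function $\phi$ comes from the entropy inequality of Harremoës and Topsøe (2001). Semidefinite programs were applied to ensemble clustering by Singh et al. (2010), and their advantage over spectral methods on sparse graphs is known (Guédon & Vershynin, 2016). To our knowledge, the comparison of $X$ with $X\circ X$ across penalty scales, Theorem 4.1, and the resulting thresholds are new.
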